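# Steplength optimization on all levels of a V-cycle and errors with many scales

Claude

*Autonomous unpublished manuscript*

## Summary

Reusken showed that one optimized steplength can improve a multigrid V-cycle considerably, and left open the analysis of the variant that optimizes on all levels. We show that the further optimizations can remove the whole gain. We treat uniformly convergent symmetric Galerkin V-cycles whose smoothers satisfy a strengthened Cauchy–Schwarz inequality. If no level carries more than a fraction ε of the energy of the error, then optimization on all levels changes the squared error reduction factor by only O(ε log(3/ε)). For the 2-D Poisson equation with a point source, the relative gain of optimization on all levels therefore tends to zero under refinement, while that of optimization on one level does not. For Reusken's 1-D test problem, the level-independent convergence rate with optimization on all levels is no better than without optimization.

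## 1. Introduction

In [7] Reusken analyzes two uses of a steplength that minimizes the energy norm of the error. The first scales the correction of a complete symmetric V-cycle. The second, his algorithm MMGM, scales the correction on the second finest grid. We denote the error iterations of the V-cycle and of these two methods by $M$, $F$ and $G$. He proves $\|F(v)\|\le\lambda(2-\lambda)^{-1}\|v\|$ for $\lambda=\|M\|$, and shows that the gain is much larger for errors concentrated in the upper part of the spectrum of $M$.

An obvious way to seek further improvement is to optimize on every level, which costs little. We denote this method by $H$. Remark 4.2 of [7] proposes it without analysis, and reports that it often performed about as well as MMGM.

The method later reappeared as the case of one inner iteration of the K-cycle, or nonlinear AMLI-cycle [6]. The closest earlier work known to us is by Hu, Vassilevski and Xu [3]. They prove uniform convergence under the classical smoothing and approximation properties, and the comparison $(H(v),v)\le(Mv,v)$ in the energy inner product. These are upper bounds. They do not say how much is gained on a given problem, nor how $H$ compares with $G$.

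In this paper we prove a two-sided estimate for each individual error on a given hierarchy. Let $\varepsilon(v)$ be the largest fraction of the energy of $v$ that belongs to a single level. Under Assumption 2.1, which holds for standard finite element multigrid methods, we show that

$$\big|\,\|H(v)\|^2-\|Mv\|^2\big|\le C\varepsilon\ln(3/\varepsilon)\,\|v\|^2,\qquad \|G(v)-F(v)\|\le C\sqrt\varepsilon\,\|v\| .$$

So on errors spread over many levels, $G$ has the gain described in [7] and $H$ has none. The loss is not confined to the first iteration. There is a sequence of starting errors that $G$ removes in one step in the limit, and on which $H$ does no better than $M$ for any fixed number of steps.

The estimates are proved in section 3, and repeated iterations are treated in section 4. In section 5 we consider a point source in two dimensions and the one-dimensional example of [7, Table 7]. In the latter, the contraction number of $G$ is at most $0.110$ on all grids. Every level-independent convergence rate for $H$ is at least $\sup_k\|M_k\|$, which exceeds $0.124$.

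Our conclusions are asymptotic in the number of levels. They do not contradict the five-level experiments of [7], and they do not concern the limit of infinitely many iterations on one fixed grid.

## 2. V-cycles combined with steplength optimization

Let $U_0\subsetneq U_1\subsetneq\cdots$ be finite dimensional spaces with a common energy inner product $(\cdot,\cdot)$. Norms, adjoints and orthogonality refer to this inner product. Let $P_l$ be the orthogonal projection on $U_l$, let $P_{-1}=0$, and put $Q_l=P_l-P_{l-1}$.

The complete pre-smoothing on level $l$ has error iteration $S_l:U_l\to U_l$, and the post-smoothing has error iteration $S_l^*$. On level $0$ we solve exactly, so $S_0=0$. The V-cycle is given by

$$M_0=0,\qquad M_l=S_l^*(Q_l+M_{l-1}P_{l-1})S_l .$$

It is symmetric and positive semi-definite. We put

$$R_l=I-S_l^*S_l,\qquad N_l=I-S_lS_l^*,\qquad T_{il}=(P_iS_{i+1})\cdots(P_{l-1}S_l):U_l\to U_i,$$

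with $T_{ll}=I$. Then $I-M_l=\sum_{i\le l}T_{il}^*R_iT_{il}$.

**Assumption 2.1.** There are $\lambda<1$, $q\in\,]0,1[$ and $C_S\ge1$ such that for all $l$:

(A) $\|M_l\|\le\lambda$;

(B) $\|P_j(I-S_l)y\|^2\le C_S\,q^{\,l-j}(R_ly,y)$ for all $y\in U_l$ and $0\le j\le l$.

Condition (B) is a form of the strengthened Cauchy–Schwarz inequality (cf. [8], [9]). It implies $0\le R_l\le I$ and $0\le N_l\le I$. We write $\kappa=(1-\lambda)^{-1}$. In sections 2–4, Assumption 2.1 is in force and $C$ denotes constants that depend only on $\lambda,q,C_S$.

Take an error $v\in U_k$, $k\ge1$. The exact solution of the correction problem on level $l$ is $y_l=T_{lk}v$, whatever steplengths are used. Let $\tau(y,d)=(y,d)/\|d\|^2$ be the optimal steplength, with $\tau(y,0)=1$. The V-cycle computes the corrections $b_l=(I-M_l)y_l$, and the cycle optimized on all levels computes corrections $c_l$. Starting from $b_{-1}=c_{-1}=0$, these are given by

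$$b_l=R_ly_l+S_l^*b_{l-1},$$
$$d_l=R_ly_l+S_l^*c_{l-1},\qquad \tau_l=\tau(y_l,d_l),\qquad c_l=\tau_ld_l .$$

We compare $M_kv=v-b_k$ with the following error iterations.

| Optimization on | Error iteration |
|---|---|
| level $k$ | $F_k(v)=v-\tau(v,b_k)b_k$ |
| level $k-1$ (MMGM) | $G_k(v)=v-R_kv-\tau(y_{k-1},b_{k-1})S_k^*b_{k-1}$ |
| all levels | $H_k(v)=v-c_k$ |
| all levels below $k$ | $H_k'(v)=v-d_k$ |

The last one is the precise variant of [7, Remark 4.2]. None of these maps increases the norm. We drop the index $k$ where possible.

The energies removed by smoothing on level $l$ are

$$r_l=(R_ly_l,y_l),\qquad e_l=\|N_l^{1/2}(S_ly_l-c_{l-1})\|^2,\qquad \bar e_l=\|N_l^{1/2}(S_ly_l-b_{l-1})\|^2 .$$

We also use the accumulated weight $a_l=r_0+\dots+r_l$ and the gain $D_l=\|y_l-b_l\|^2-\|y_l-c_l\|^2$. Quantities with index $-1$ are zero.

**Lemma 2.2.** For $0\le l\le k$ the following holds:

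(a) $(\tau_l-1)\|d_l\|^2=e_l$, and $\tau_l\ge1$;

(b) $D_l-D_{l-1}=\tau_le_l-\bar e_l$;

(c) $\|c_l\|^2=\tau_l(r_l+\|c_{l-1}\|^2)$ and $a_l\le\|c_l\|^2\le\|y_l\|^2\le\kappa a_l$;

(d) if $i\le l$ and $a_i>0$, then $\tau_i\cdots\tau_l\le\kappa a_l/a_i$ and $\tau_l-1\le\kappa e_l/a_l$.

*Proof.* Let $w=S_ly_l-c_{l-1}=Q_lS_ly_l+(y_{l-1}-c_{l-1})$. Then $y_l-d_l=S_l^*w$. The optimization on level $l-1$ gives $w\perp c_{l-1}$. Hence

$$(y_l-d_l,d_l)=(w,S_ly_l)-\|S_l^*w\|^2=\|w\|^2-\|S_l^*w\|^2=e_l,$$

which proves (a). It follows that

$$\|y_l-c_l\|^2=\|y_l-d_l\|^2-(\tau_l-1)^2\|d_l\|^2=\|Q_lS_ly_l\|^2+\|y_{l-1}-c_{l-1}\|^2-\tau_le_l .$$

Likewise $\|y_l-b_l\|^2=\|Q_lS_ly_l\|^2+\|y_{l-1}-b_{l-1}\|^2-\bar e_l$. Subtraction gives (b).

Next, $(y_l,d_l)=r_l+(y_{l-1},c_{l-1})=r_l+\|c_{l-1}\|^2$ and $\|c_l\|^2=\tau_l(y_l,d_l)$. By induction, $\|c_l\|^2\ge(y_l,d_l)\ge a_l$. Moreover $c_l$ is an orthogonal projection of $y_l$, and $a_l=((I-M_l)y_l,y_l)\ge\|y_l\|^2/\kappa$. This proves (c).

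Finally, $\kappa a_l\ge\|c_l\|^2\ge\tau_i\cdots\tau_l\,(y_i,d_i)\ge\tau_i\cdots\tau_l\,a_i$. In particular $\tau_l\le\kappa$, so $\|d_l\|^2=(y_l,d_l)/\tau_l\ge a_l/\kappa$. With (a) this gives (d). □

**Remark 2.3.** The inequality $a_l\le\|c_l\|^2$ is the comparison result of [3, Theorem 3.6], and $\tau_l\ge1$ extends [7, Lemma 2.2(d)]. Part (a) explains the effect that we study. Once the level below has been optimized, $\tau_l-1$ is proportional to the energy removed by post-smoothing on level $l$ alone. If this energy is small, the direct gain $(\tau_l-1)e_l$ is of second order. It remains to show that the effects of many such steps do not accumulate, although the product of the steplengths may be large.

## 3. Loss of the gain for errors with many scales

For $v\ne0$ we define

$$[v]=\max_l\|Q_lv\|,\qquad \varepsilon(v)=[v]^2/\|v\|^2 ,$$

and we put $[0]=0$. To prove Theorem 1 we need two lemmas. The first says that distant levels interact weakly.

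**Lemma 3.1.** There is a $\rho\in\,]0,1[$, depending only on $q$ and $C_S$, such that

(a) $\|N_l^{1/2}T_{i,l-1}^*\|\le C\rho^{\,l-i}$ for $i<l$;

(b) $\|R_l^{1/2}T_{lk}Q_j\|\le C\rho^{|l-j|}$ for $j,l\le k$.

*Proof.* Let $w\in U_j$ with $j\le l$. Both $(R_lw,w)$ and $(N_lw,w)$ are at most $2(w,(I-S_l)w)$. By (B), this is at most $2\|w\|\big(C_Sq^{l-j}(R_lw,w)\big)^{1/2}$. Therefore

$$(R_lw,w),\ (N_lw,w)\le4C_Sq^{\,l-j}\|w\|^2. \tag{1}$$

We next show, by a discrete hole-filling argument, that for some $\theta<1$

$$\|T_{il}(I-P_j)\|^2\le\theta^{\,j-i}\qquad(i\le j\le l). \tag{2}$$

Take a unit vector $w\in U_l$ with $P_jw=0$. Put $w_m=T_{ml}w$ and $x_m=\|w_m\|^2$ for $m\le l$, and $x_m=1$ for $m>l$. For $i<j$ we have

$$w_i=-\sum_{m=i+1}^lP_i(I-S_m)w_m,\qquad (R_mw_m,w_m)\le x_m-x_{m-1}\le x_m-x_i .$$

Let $Z=\sum_{n\ge1}q^{n/2}$ and $p_n=q^{n/2}/Z$. Condition (B) and the Cauchy–Schwarz inequality give $x_i\le C_SZ^2\sum_np_n(x_{i+n}-x_i)$. Thus

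$$x_i\le\eta\sum_{n\ge1}p_nx_{i+n},\qquad \eta=\frac{C_SZ^2}{1+C_SZ^2}<1 .$$

Choose $\theta<1$ so close to $1$ that $\eta\sum_np_n\theta^{-n}\le1$. The inequality $x_i\le\theta^{j-i}$ is trivial for $i\ge j$, and follows for $i<j$ by downward induction. This proves (2).

For (a), insert $I=P_j+(I-P_j)$ between the two factors, with $j=\lfloor(i+l-1)/2\rfloor$. Then use (1) for the first term and (2) for the second.

For $j>l$, part (b) follows from (2), since $Q_j=(I-P_{j-1})Q_j$. For $j\le l$ and $w\in U_j$ we have

$$T_{lk}w=w-\sum_{m=l+1}^kT_{l,m-1}P_{m-1}(I-S_m)w .$$

By (B) and (1), the $m$-th term of the sum has norm at most $2C_Sq^{(m-j)/2}\|w\|$. Also $\|R_l^{1/2}w\|\le Cq^{(l-j)/2}\|w\|$ by (1). This proves (b). □

Let $\delta=\max_lr_l$. Lemma 3.1(b) gives

$$\delta\le C[v]^2. \tag{3}$$

**Lemma 3.2.** For $j<l\le k$ and $u\in\{b_j,c_j\}$ we have

$$\|N_l^{1/2}T_{j,l-1}^*u\|\le C\rho^{\,l-j}\sqrt\delta .$$

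In particular, $e_l\le C\delta$ and $\bar e_l\le C\delta$.

*Proof.* We have $\|R_iy_i\|^2\le r_i\le\delta$. For $b_j=\sum_{i\le j}T_{ij}^*R_iy_i$ the estimate thus follows from Lemma 3.1(a).

For $c_j$ we may assume $a_j>0$. Let $m$ be the smallest index with $a_m\ge a_j/2$. Then

$$c_j=\sum_{i=m}^j\tau_i\cdots\tau_j\,T_{ij}^*R_iy_i+\tau_m\cdots\tau_j\,T_{mj}^*S_m^*c_{m-1}.$$

By Lemma 2.2(d), all the products of steplengths here are at most $2\kappa$. The choice of $m$ gives

$$\|c_{m-1}\|^2\le\kappa a_{m-1}\le\kappa(a_j-a_{m-1})\le\kappa(j-m+1)\delta .$$

Now apply Lemma 3.1(a) to each term, and note that $\rho^{\,j-m}\sqrt{j-m+1}$ is bounded.

The last statement follows by taking $j=l-1$ and using $\|N_l^{1/2}S_ly_l\|^2=((R_l-R_l^2)y_l,y_l)\le\delta$. □

**Theorem 1.** Let Assumption 2.1 hold. For all $k\ge1$ and $v\in U_k\setminus\{0\}$, with $\varepsilon=\varepsilon(v)$, we have:

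(a) $\big|\,\|H(v)\|^2-\|Mv\|^2\big|\le C\varepsilon\ln(3/\varepsilon)\,\|v\|^2$;

(b) $\|H'(v)-H(v)\|\le C\varepsilon\|v\|$, so that (a) also holds for $H'$;

(c) $\|G(v)-F(v)\|\le C\sqrt\varepsilon\,\|v\|$.

*Proof.* Take $\|v\|=1$. Then $1-\lambda\le a_k\le1$ and $0<\delta\le a_k$.

(a) Let $m$ be the smallest index with $a_m\ge\delta$. Then $a_m\le2\delta$, and so $|D_m|\le\|y_m\|^2\le2\kappa\delta$. The recursions give

$$c_j-b_j=(1-\tau_j^{-1})c_j+S_j^*(c_{j-1}-b_{j-1}).$$

Hence, for $i>m$,

$$c_{i-1}-b_{i-1}=T_{m,i-1}^*(c_m-b_m)+\sum_{m<j<i}(1-\tau_j^{-1})\,T_{j,i-1}^*c_j .$$

Using Lemma 3.2 and $0\le1-\tau_j^{-1}\le\ln\tau_j$, we obtain

$$|e_i-\bar e_i|\le(\sqrt{e_i}+\sqrt{\bar e_i})\,\|N_i^{1/2}(c_{i-1}-b_{i-1})\|\le C\delta\Big(\rho^{\,i-m}+\sum_{m<j<i}\rho^{\,i-j}\ln\tau_j\Big).$$

Since $1\le\tau_i\le\kappa$, we also have $(\tau_i-1)e_i\le C\delta\ln\tau_i$. We sum Lemma 2.2(b) and use Lemma 2.2(d). For every $l$ with $a_l\ge\delta$ this yields

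$$|D_l|\le C\delta\big(1+\ln(\tau_{m+1}\cdots\tau_l)\big)\le C\delta\ln(3/\delta). \tag{4}$$

Take $l=k$. If $\delta\le\varepsilon$, then (a) follows because $x\ln(3/x)$ is increasing on $]0,1]$. If $\delta>\varepsilon$, it follows from (3).

(b) The difference has norm $(\tau_k-1)\|d_k\|\le\kappa e_k/a_k\le C\delta$.

(c) We have $\|b_k-S_k^*b_{k-1}\|=\|R_kv\|\le\sqrt\delta$. With Lemma 3.2 this gives

$$\|b_{k-1}\|^2=\|S_k^*b_{k-1}\|^2+\|N_k^{1/2}b_{k-1}\|^2=\|b_k\|^2+O(\sqrt\delta).$$

Also $(y_{k-1},b_{k-1})=(v,b_k)-r_k$ and $1-\lambda\le\|b_k\|\le1$. So for small $\delta$ the steplengths in $F$ and $G$ differ by $O(\sqrt\delta)$, and (c) follows from (3). For $\delta$ bounded away from zero, (c) follows from (3) and $\|F(v)\|,\|G(v)\|\le1$. □

**Remark 3.3.** Under Assumption 2.1 the order in (a) is best possible. Take $U_l=\mathbb R^{l+1}$, and for $l\ge1$ let $S_l$ multiply the last coordinate by $\sqrt\lambda$, where $0<\lambda<1$. For $v=(0,1,\dots,1)\in U_k$ we have $\varepsilon=1/k$, $\|v\|^2=k$, and, for $l\ge1$, $e_l=\bar e_l=\lambda(1-\lambda)$ and $\|d_l\|^2\le l$. Lemma 2.2 gives $D_k=\sum_{l\ge1}e_l^2/\|d_l\|^2\ge\lambda^2(1-\lambda)^2\ln k$.

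## 4. Repeated iterations

Theorem 1 compares the norms of $H(v)$ and $Mv$. The vectors themselves need not be close, so repeated iterations require a further argument.

We consider bounded sequences of vectors $v\in U_k$, where $k$ varies along the sequence, and we suppress the index of the sequence. We call such a sequence *diffuse* if $[v]\to0$. For diffuse sequences, Theorem 1 gives

$$\|H(v)\|-\|Mv\|\to0,\qquad H'(v)-H(v)\to0,\qquad G(v)-F(v)\to0. \tag{5}$$

**Lemma 4.1.** If $(v)$ is diffuse, then so are its images under $M,F,G,H$ and $H'$. If in addition $(M-\mu)v\to0$ for some $\mu$, then $(M-\mu)H(v)\to0$ and $(M-\mu)H'(v)\to0$.

*Proof.* By homogeneity and passing to subsequences, we may assume $\|v\|=1$. Put $B_l=T_{lk}^*R_lT_{lk}$, so that $I-M=\sum_lB_l$. Lemma 3.1(b) gives

$$\|Q_iB_lQ_j\|\le C\rho^{|i-l|+|j-l|}. \tag{6}$$

Thus $[Mv]\le C[v]$. The steplength in $F$ lies in $[1,\kappa]$, so $[F(v)]\le C[v]$ too. By (5), only $H$ remains to be treated.

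Fix $\alpha\in\,]0,1-\lambda[$, and let $m$ be the smallest index with $a_m\ge\alpha$. Since $\delta\to0$, eventually $a_m\le2\alpha$. Put $\omega_l=\tau_l\cdots\tau_k$ for $l>m$, with $\omega_{k+1}=1$, and put $\omega_l=\omega_{m+1}$ for $l\le m$. With $X=\sum_l\omega_lB_l$, the recursions give

$$c_k=Xv+\omega_{m+1}T_{mk}^*(c_m-b_m). \tag{7}$$

We first bound the last term. Let $\beta=(3+\lambda)/2<2$. By (4), we eventually have for all $l\ge m$

$$\|c_l\|^2=\|y_l\|^2-\|M_ly_l\|^2+D_l\le(1+\lambda)a_l+D_l\le\beta a_l .$$

For $l>m$, Lemma 2.2(c) and Bernoulli's inequality then give

$$\frac{\|c_l\|^2}{\|c_{l-1}\|^2}\ge\tau_l\Big(1+\frac{r_l}{\beta a_{l-1}}\Big)\ge\tau_l\Big(\frac{a_l}{a_{l-1}}\Big)^{1/\beta}.$$

Multiplying these inequalities yields

$$\omega_{m+1}\le\kappa(a_k/a_m)^\gamma\le\kappa\alpha^{-\gamma},\qquad\gamma=1-1/\beta<\tfrac12 .$$

Since $\|c_m-b_m\|\le2\|y_m\|\le C\sqrt\alpha$, the last term in (7) has norm at most $C\alpha^{1/2-\gamma}$.

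Now let $\Omega=\sum_l\omega_lQ_l$. Lemmas 2.2(d) and 3.2 give $|\omega_l-\omega_{l+1}|\le C\delta\alpha^{-2}$. We have

$$Q_i\big(X-\Omega(I-M)\big)Q_j=\sum_l(\omega_l-\omega_i)\,Q_iB_lQ_j .$$

By (6), the norms of these blocks have row and column sums at most $C\delta\alpha^{-2}$. Schur's test gives $\|X-\Omega(I-M)\|\to0$. Since $X$ is symmetric, also $\|\Omega M-M\Omega\|\to0$.

For fixed $\alpha$ the operators $\Omega$ are uniformly bounded, and they commute with all $Q_l$. So the sequence $v-\Omega(I-M)v$ has both properties asserted for $H(v)$. By (7),

$$\limsup\|H(v)-(v-\Omega(I-M)v)\|\le C\alpha^{1/2-\gamma}.$$

Letting $\alpha\to0$ completes the proof. □

We define the contraction number of the V-cycle on diffuse errors by

$$\lambda_*=\sup\{\limsup\|Mv\| : (v)\text{ diffuse},\ \|v\|=1\}.$$

**Theorem 2.** Let Assumption 2.1 hold.

(a) For every diffuse sequence of unit vectors and every fixed $n$,

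$$\limsup\|Y^n(v)\|\le\begin{cases}\lambda_*^n&\text{for }Y=M,H,H',\\ \big(\lambda_*/(2-\lambda_*)\big)^n&\text{for }Y=F,G.\end{cases}$$

(b) There is a diffuse sequence of unit vectors such that $F(v)\to0$ and $G(v)\to0$, whereas $\|Y^n(v)\|\to\lambda_*^n$ for $Y=M,H,H'$ and every fixed $n$.

In particular, if $\|H_k^n(v)\|\le K\vartheta^n\|v\|$ for all $k,n,v$, then $\vartheta\ge\lambda_*$. The same holds for $H'$.

*Proof.* For $M,H,H'$, part (a) follows by induction from (5) and Lemma 4.1.

The bound for $M^n$ holds for all $n$. So for each $\eta>0$, the component of $v$ belonging to eigenvalues of $M$ above $\lambda_*+\eta$ tends to zero. Comparison with the fixed steplength $2/(2-\lambda_*)$ gives $\limsup\|F(v)\|\le\lambda_*/(2-\lambda_*)$. Induction with (5) and Lemma 4.1 finishes (a).

By a diagonal argument, there is a diffuse sequence of unit vectors with $\|Mv\|\to\lambda_*$. By (a),

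$$\|(M^2-\lambda_*^2)v\|^2=\|M^2v\|^2-2\lambda_*^2\|Mv\|^2+\lambda_*^4\to0 .$$

As $M\ge0$, it follows that $(M-\lambda_*)v\to0$. Comparison with the steplength $(1-\lambda_*)^{-1}$ gives $F(v)\to0$, and then $G(v)\to0$ by (5).

By Lemma 4.1, each sequence $H^n(v)$ is diffuse and satisfies $(M-\lambda_*)H^n(v)\to0$. Hence (5) gives $\|H^{n+1}(v)\|-\lambda_*\|H^n(v)\|\to0$. The same argument applies to $H'$ and $M$. □

## 5. The Poisson equation

We take $(u,w)=\int\nabla u\cdot\nabla w$ with zero boundary values, on an interval or a convex polygon. The $U_l$ are linear finite element spaces obtained by repeated uniform halving of the mesh. Pre-smoothing consists of a fixed number of Gauss–Seidel sweeps, or of Jacobi steps with damping factor $\frac12$. In this setting (A) is the classical V-cycle theorem: $\sup_l\|M_l\|<1$ (see [1], [5], [8]). Condition (B) follows by the usual argument for strengthened Cauchy–Schwarz inequalities [8], [9].

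**Lemma 5.1.** In this setting, (B) holds with $q=\frac12$.

*Proof.* Let $\psi_\alpha$ be the nodal basis functions of $U_l$, scaled to norm one. A sweep subtracts some $\sum\xi_\alpha\psi_\alpha$ from the error. For Gauss–Seidel, the squared norm decreases by exactly $\sum\xi_\alpha^2$. For Jacobi it decreases by $4\sum\xi_\alpha^2-\|\sum\xi_\alpha\psi_\alpha\|^2\ge\sum\xi_\alpha^2$, since at most three supports overlap. So for $\nu$ sweeps,

$$(I-S_l)y=\sum\xi_\alpha\psi_\alpha\quad\text{with}\quad\sum\xi_\alpha^2\le\nu(R_ly,y).$$

Let $w\in U_j$. If the node $\alpha$ lies in the interior of an element of level $j$, then $(w,\psi_\alpha)=0$. For the other nodes we use $(w,\psi_\alpha)^2\le\int_{\operatorname{supp}\psi_\alpha}|\nabla w|^2$. Their supports cover a fraction $O(2^{j-l})$ of each element of level $j$, and $\nabla w$ is constant on that element. Hence $\sum_\alpha(w,\psi_\alpha)^2\le C2^{j-l}\|w\|^2$. The Cauchy–Schwarz inequality now gives (B). □

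**A point source in two dimensions.** We take the unit square with $h_l=2^{-l-1}$, the five-point stencil and seven-point prolongation. These correspond to the standard triangulation by right triangles. Let $x_0$ be the centre, and define $g_k\in U_k$ by $(g_k,w)=w(x_0)$ for all $w\in U_k$. Up to sign, $g_k$ is the error of the starting vector zero for a point source at $x_0$.

**Theorem 3.** For damped Jacobi or red-black Gauss–Seidel smoothing we have $\lambda_*>0$, and as $k\to\infty$,

$$\frac{\|H_k(g_k)\|}{\|M_kg_k\|}=1+O\Big(\frac{\ln k}{k}\Big),\qquad\limsup\frac{\|G_k(g_k)\|}{\|M_kg_k\|}<1 .$$

The first relation also holds for $H'$, and the second for $F$.

*Proof.* The Green function of simple random walk in a lattice disc of radius $n$, with pole at the centre, has the value $\frac2\pi\ln n+O(1)$ there [4, Theorem 1.6.6]. Comparison with inscribed and circumscribed discs gives

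$$\|g_l\|^2=g_l(x_0)=\frac{\ln2}{2\pi}\,l+O(1).$$

Since $P_lg_k=g_l$, we get $\|Q_lg_k\|^2=O(1)$. Thus $\varepsilon(g_k)=O(1/k)$.

For $v=g_k$ we have $(Mv,v)=\sum_l\|Q_lS_ly_l\|^2$. We show that these terms are bounded below for $l_0\le l\le k$, with $l_0$ independent of $k$.

The defect of $w\in U_l$ is the vector of its inner products with the hat functions. The defect of $g_k$ is supported at $x_0$ and has sum one. A Jacobi step, a red or black half-sweep, and a restriction each enlarge the support by at most one mesh width. Away from the boundary they preserve the sum. So there are an even integer $K$ and an $l_0$ such that, for $l\ge l_0$, the defect of $S_ly_l$ has sum one and support in $|x-x_0|_\infty<Kh_l$. We also take $l_0$ so large that the ring

$$A=\{x:\ Kh_l\le|x-x_0|_\infty\le(K+2)h_l\}$$

lies inside the square. This ring is a union of triangles of level $l-1$. Let $\chi\in U_{l-1}$ equal one on the square enclosed by the ring and zero beyond the ring. Then $\int_A\nabla(S_ly_l)\cdot\nabla\chi=1$.

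Consider the restrictions to $A$ of those $w\in U_l$ whose defect vanishes at the interior nodes of $A$. On this space define the seminorm

$$|w|_A=\min_{u\in U_{l-1}}\|\nabla(w-u)\|_{L^2(A)} .$$

Suppose $|w|_A=0$. Then $\nabla w$ is constant on each coarse triangle in $A$. The defect at the midpoint of an edge between two such triangles is a nonzero multiple of the jump of the normal derivative. So $\nabla w$ is constant on $A$, and $\int_A\nabla w\cdot\nabla\chi=0$.

The space is finite dimensional and, up to scaling, independent of $l$. Hence $|\int_A\nabla w\cdot\nabla\chi|\le C|w|_A$ on it. Taking $w=S_ly_l$ gives $1\le C\|Q_lS_ly_l\|$.

We conclude that $\liminf(M_kg_k,g_k)/\|g_k\|^2>0$. This gives $\lambda_*>0$ and, by Theorem 1(a),(b), the statements on $H$ and $H'$. For unit vectors $v$ we have

$$\|F(v)\|^2=\|Mv\|^2-\frac{(Mv,(I-M)v)^2}{\|(I-M)v\|^2}\le\|Mv\|^2-(1-\lambda)^2(Mv,v)^2 .$$

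Together with Theorem 1(c), this gives the statements on $F$ and $G$. □

**The one-dimensional test problem.** We now take the example of [7, Tables 6 and 7] (see also [2, Chapter 2]). This is $-u''=f$ on $]0,1[$ with $h_l=2^{-l-1}$ and two pre- and two post-smoothings. Thus $S_l=J_l^2$ for $l\ge1$, where $J_l$ is the damped Jacobi iteration. Put $\Lambda=\sup_k\|M_k\|$.

Let $u_{l,m}$, $1\le m<2^{l+1}$, be the interpolant of $\sin m\pi x$ in $U_l$, scaled to norm one. These vectors form an orthonormal basis, and $J_lu_{l,m}=\cos^2(m\pi h_l/2)\,u_{l,m}$. For $m=2^l$ we have $P_{l-1}u_{l,m}=0$. For $m<2^l$ put

$$m'=2^{l+1}-m,\qquad s=\sin^2(m\pi h_l/2),\qquad c=1-s,\qquad p=sc .$$

In the plane spanned by $u_{l,m}$ and $u_{l,m'}$ we have $J_l=\operatorname{diag}(c,s)$. The ranges of $P_{l-1}$ and $Q_l$ in this plane are spanned by

$$u=u_{l-1,m}=\sqrt c\,u_{l,m}-\sqrt s\,u_{l,m'}\qquad\text{and}\qquad z=\sqrt s\,u_{l,m}+\sqrt c\,u_{l,m'},$$

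respectively. We have $J_{l-1}u=(1-4p)u$ and

$$(J_l^4u,u)=1-5p+5p^2,\quad(J_l^4z,z)=p-3p^2,\quad(J_l^4u,z)^2=p(1-4p)(1-2p)^2. \tag{8}$$

**Lemma 5.2.** We have $0.124<\Lambda\le0.128$. On every grid the contraction numbers of $G$, of the W-cycle and of $F$ are at most $0.110$, $0.086$ and $0.069$, respectively.

*Proof.* The numbers $\mu_l=(M_lu_{l,2},u_{l,2})$ satisfy $\mu_1=\frac1{16}$ and $\mu_l=c^4(s+c\mu_{l-1})$, with $s=\sin^2(\pi h_l)$. For $l=2,3,4,5$ this gives $0.10604\ldots$, $0.11993\ldots$, $0.12352\ldots$, $0.12443\ldots$. So $\Lambda>0.124$.

Let $\lambda=0.128$. We prove $M_l\le\lambda J_l$ by induction, the case $l=0$ being trivial. For the induction step it suffices that

$$J_l^{3/2}(Q_l+\lambda J_{l-1}P_{l-1})J_l^{3/2}\le\lambda I .$$

On $u_{l,2^l}$ the left-hand side equals $\frac18$. In each plane it is positive semi-definite, with trace

$$p(1-2p)+\lambda(1-4p)(1-4p+2p^2)=\lambda-\frac p{125}\,(3-38p+128p^2)\le\lambda .$$

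So $\Lambda\le0.128$. The bound $\lambda/(2-\lambda)$ of [7, Theorem 1] now gives $0.069$ for $F$.

Consider a coarse grid solver, linear or not, whose error iteration $E$ satisfies $\|E(y)\|\le\zeta\|y\|$ with $\zeta<\frac15$. Let $Y=S_l(Q_l+\zeta P_{l-1})S_l$. The Cauchy–Schwarz inequality gives

$$\big(S_l(Q_lS_lv+E(P_{l-1}S_lv)),w\big)\le(Yv,v)^{1/2}(Yw,w)^{1/2}.$$

So the contraction number of the resulting cycle is at most $\|Y\|$. On $u_{l,2^l}$ we have $Y=\frac1{16}$. By (8), the trace of $Y$ in each plane is

$$p-3p^2+\zeta(1-5p+5p^2)\le t(\zeta):=\zeta+\frac{(1-5\zeta)^2}{12-20\zeta}.$$

Now $t(0.069)<0.110$ gives the bound for $G$. The inequality $t(0.086^2)<0.086$ gives the bound for the W-cycle by induction. □

In [7, Remark 4.4] it is argued heuristically that large eigenvalues of the V-cycle have smooth eigenfunctions. We need a quantitative form of this statement.

**Lemma 5.3.** If $M_lw=\mu w$ with $\|w\|=1$ and $\mu\ge0.124$, then $((I-J_l)w,w)\le C(\Lambda-\mu)$ with an absolute constant $C$.

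*Proof.* Write $w=\sum_mw_mu_{l,m}$ and $\sigma_m=\sin^2(m\pi h_l/2)$, so that $((I-J_l)w,w)=\sum_m\sigma_mw_m^2$.

Let $S=S_{l+1}$. For $x\in U_{l+1}$ we have

$$\mu(w,Sx)^2+\|Q_{l+1}Sx\|^2\le(M_{l+1}x,x)\le\Lambda\|x\|^2 .$$

By the Cauchy–Schwarz inequality, every $z$ in the range of $Q_{l+1}$ therefore satisfies

$$\|S(w+z)\|^2-\Lambda\|z\|^2\le\Lambda/\mu .$$

We maximize over $z$ in each plane of level $l+1$, using (8) with $p=\sigma_m/4$. This gives

$$\frac14\sum_m\sigma_m\,\phi(\sigma_m/4)\,w_m^2\le\frac\Lambda\mu-1,\qquad\phi(p)=\frac{(1-4p)(1-2p)^2}{\Lambda-p+3p^2}-5(1-p). \tag{9}$$

The denominator is positive because $\Lambda>\frac1{12}$. On $[0,\frac14]$ we have $\phi\ge-5$ and, since $\Lambda\le0.128$,

$$\phi(p)\ge\frac{0.36-2.36p-p^3}{0.128-p+3p^2}.$$

The right-hand side is at least $2$ on $[0,0.1]$ and is positive on $[0,0.15]$. So the terms in (9) with $0.4<\sigma_m<0.6$ are bounded below by a fixed positive multiple of $\sigma_mw_m^2$.

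The other indices come in pairs $m,m'$ with $\sigma_m=s\le0.4$ and $\sigma_{m'}=c$. The eigenvalue equation implies $\mu Q_lJ_l^{-2}w=Q_lJ_l^2w$, that is,

$$\sqrt c\,w_{m'}=\frac{s^2(c^4-\mu)}{c^2(\mu-s^4)}\,\sqrt s\,w_m .$$

The quotient lies between $0$ and $s^2c^2/(\mu-s^4)\le0.0576/0.0984$. Hence $cw_{m'}^2\le0.35\,sw_m^2$. Such a pair contributes to the sum in (9) at least

$$2sw_m^2-5cw_{m'}^2\ge\tfrac14sw_m^2\ge\tfrac16(sw_m^2+cw_{m'}^2).$$

Inserting these bounds in (9) proves the lemma. □

**Theorem 4.** For the one-dimensional test problem, $\lambda_*=\Lambda$. Consequently, for every $n\ge1$,

$$\sup_k\ \sup_{v\in U_k\setminus\{0\}}\frac{\|H_k^n(v)\|}{\|v\|}\ \ge\ \sup_k\|M_k^n\|\ >\ 0.124^{\,n},$$

and the same holds for $H'$. In contrast, $\|G_k^n(v)\|\le0.110^{\,n}\|v\|$ for all $k$ and $v$.

*Proof.* By Theorem 2 and Lemma 5.2, it suffices to find a diffuse sequence of unit vectors with $(Mv,v)\to\Lambda$.

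For $0\le j\le k$, let $V_{k,j}$ be spanned by those $u_{k,m}$ for which $m/2^j$ is an odd integer. These spaces decompose $U_k$ orthogonally. They are invariant under $M_k$ and all $Q_l$, because $m$ and $m'$ contain the same power of two.

The map $u_{k,m}\mapsto u_{k+1,2m}$ is an isometry of $V_{k,j}$ onto $V_{k+1,j+1}$ that carries $Q_l$ into $Q_{l+1}$. For $j\ge1$ it carries $M_k$ into $M_{k+1}$. For $j=0$ it does not decrease $(Mv,v)$, because the recursion for $M$ starts from $0$ before the map and from $\frac1{16}$ after it.

Hence there are unit eigenvectors $w^i\in V_{n_i+1,1}$ whose eigenvalues tend to $\Lambda$. For any $k>n_i$, we can transfer $w^i$ to an eigenvector in $V_{k,k-n_i}$ with the same eigenvalue. The weights

$$\pi_i(t)=\|Q_{k-t}w^i\|^2$$

do not depend on $k$. They sum to one and vanish for $t>n_i$.

The projection $P_l$ averages the derivative of a function over the intervals of level $l$. Also, $((I-J_k)w,w)$ equals $h_k/4$ times the sum of the squared jumps of $w'$. The discrete Poincaré inequality and Lemma 5.3 therefore give, for each fixed $t$,

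$$\pi_i(t)\le C4^t((I-J_k)w^i,w^i)\to0\qquad(i\to\infty).$$

In particular $n_i\to\infty$. We pass to a subsequence for which the $n_i$ increase strictly and $\pi_i(t)\le2^{-i}$ for all $t\le n_{i-1}$. Then $\sum_i\pi_i(t)\le2$ for every $t$.

For given $N$, take $k=n_N+1$ and $v=N^{-1/2}(w^1+\dots+w^N)\in U_k$. The terms lie in different spaces $V_{k,j}$. So $\|v\|=1$ and $\varepsilon(v)\le2/N$, and $(Mv,v)\to\Lambda$ as $N\to\infty$. □

**Remark 5.4.** Remark 4.3 of [7] observes that MMGM performs about as well as the W-cycle in experiments with the Poisson equation. By Theorem 4, optimization on all levels does not have this property uniformly in the number of levels. On the test problem its level-independent rate exceeds $0.124$, against at most $0.086$ for the W-cycle and at most $0.069$ for a single optimization on the finest grid.
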